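# The Price of a Single Explanation: Existential Outcome Indistinguishability against Group Distinguishers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork et al. (ALT 2022) call a predictor of an outcome statistic *Existential Outcome Indistinguishable* (OI) if a single generative model with the predicted statistics fools every distinguisher in a given family. They obtain such predictors by learning the model itself. We ask how much can be saved by not learning it. Our distinguishers see the prediction and membership in one group from a class $\mathcal C$, and may test the outcome arbitrarily. For outcomes in $[0,1]$, no number of samples suffices to learn a model that fools them.

We show that Existential OI for the mean is nevertheless learnable, exactly when $\mathcal C$ has finite VC dimension. For advantage $\varepsilon$, it requires at least as many samples, up to a constant, as there are regions in the largest Venn diagram of $\Theta(1/\varepsilon)$ groups. When $t$ groups form $\Theta(t^d)$ regions, we determine the sample complexity up to logarithmic factors: it is $\varepsilon^{-d}$ for the first $q$ moments if $d\ge q+3$, and $\varepsilon^{-(d+2)}$ for the median. The cost for the mean comes from the order of quantifiers. With $k$ binary attributes as groups and a small constant $\varepsilon$, a predictor that is explained by one model for all distinguishers needs $2^{\Omega(k)}$ samples. If each distinguisher may have its own model, $\mathrm{polylog}(k)$ samples suffice.

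**Keywords:** Outcome Indistinguishability, Sample Complexity, Dual Shatter Function

## 1. Introduction

Outcome Indistinguishability (Dwork et al., 2021) judges a predictor by whether outcomes sampled from it can be told apart from Nature's. A prediction about a binary outcome says how to sample that outcome. A prediction of the mean of a real-valued outcome does not, since many distributions share a mean.

Dwork et al. (2022) address this with a hierarchy of definitions. *Generative OI* asks the learner for a full model of each individual's outcome distribution. *Existential OI* asks only for a statistic, and requires that some model with exactly these statistics fool all distinguishers. That model need not be known to the learner. *$\forall\exists$-OI* weakens the requirement again by allowing a different model for each distinguisher.

Existential OI is meant for settings where a full model is too expensive to learn. Yet the method given for achieving it is to learn a Generative OI model and report its statistics (their Proposition 11). For a family $\mathcal A$ of distinguishers and an outcome space $\mathcal Y$, this uses $\tilde O(\log|\mathcal Y|\cdot\log|\mathcal A|/\varepsilon^4)$ samples (their Theorem 20). Two questions follow. Can Existential OI be learned when the model cannot? And can it be made as cheap as multicalibration (Hébert-Johnson et al., 2018), which also concerns only the statistics?

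### 1.1. Our Contributions

We answer both questions for *group distinguishers*. Given a class of groups $\mathcal C\subseteq\{0,1\}^{\mathcal X}$, let $\mathcal A_{\mathcal C}$ consist of all tests
$$A(x,y;\nu)=g(c(x),y,\nu),\qquad c\in\mathcal C,\quad g\text{ measurable and }\{0,1\}\text{-valued}.$$
Fooling them means that, for each group, the joint law of membership, outcome and prediction is correct in total variation. This is the statistical-distance form of multicalibration studied by Dwork et al. (2023) for full models.

Even one group gives at least $2^{|\mathcal Y|}$ tests, so the bound above is at least linear in $|\mathcal Y|$. For $\mathcal Y=[0,1]$, Generative OI is not learnable at all. With a single individual, it amounts to learning an arbitrary distribution in total variation.

Let $m_\exists(\varepsilon)$ be the sample complexity of $(\mathcal A_{\mathcal C},\varepsilon)$-Existential OI. We relate it to the *dual shatter function* $\pi(t)$, the largest number of nonempty regions in the Venn diagram of at most $t$ groups from $\mathcal C$. For a finitely supported distribution $\lambda$ on $\mathcal C$, write
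$$\mathrm{dist}_\lambda(x,x')=\Pr_{c\sim\lambda}[c(x)\ne c(x')].$$

We treat the median on $[0,1]$ and the *linearizing* statistics, which are the expectations $\boldsymbol\rho\{F\}=\mathbf E_F[r(Y)]$ of bounded functions $r:\mathcal Y\to\mathbb R^q$. Call a linearizing statistic *rich* if some coordinate of $r$, affinely rescaled into $[0,1]$, is at most $1/4$ on infinitely many outcomes and at least $3/4$ on infinitely many. On $[0,1]$, the mean, the first $q$ moments and $\Pr[Y\le1/2]$ are all rich.

**Theorem 1 (Lower bound)** *Let $\varepsilon\le1/80$. Suppose that for some $\lambda$ there are $n$ individuals at pairwise distance at least $80\varepsilon$ under $\mathrm{dist}_\lambda$. Then*

*(a) $m_\exists(\varepsilon)\ge n/5$ for every rich linearizing statistic;*

*(b) $m_\exists(\varepsilon)\ge n/(80000\,\varepsilon^2)$ for the median.*

*For every class $\mathcal C$, one may take $n=\pi(\lfloor1/(80\varepsilon)\rfloor)$.*

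Most of our work goes into showing that this is the true limit. The following bounds make no assumption about Nature and do not depend on the size of $\mathcal Y$.

**Theorem 2 (Upper bound)** *Suppose $\pi(t)\le Kt^d$ for all $t\ge1$. Then*

*(a) $m_\exists(\varepsilon)=\tilde O(\varepsilon^{-(d+2)})$ for the median and for every linearizing statistic;*

*(b) $m_\exists(\varepsilon)=\tilde O(\varepsilon^{-\max\{d,\,q+3\}})$ for every $q$-dimensional linearizing statistic.*

*Here $\tilde O$ hides a constant and a power of $\log(1/\varepsilon)$, which depend only on $K$, $d$ and $q$.*

The *dual density* $d(\mathcal C)=\limsup_{t\to\infty}\log\pi(t)/\log t$ is finite exactly when the VC dimension $\mathrm{vc}(\mathcal C)$ is finite. Otherwise $\pi(t)=2^t$ for all $t$ (Assouad, 1983).

**Corollary 3** *For the median and for rich linearizing statistics, $m_\exists(\varepsilon)$ is finite for all $\varepsilon>0$ if and only if $\mathrm{vc}(\mathcal C)<\infty$. In that case,*
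$$\limsup_{\varepsilon\to0}\frac{\log m_\exists(\varepsilon)}{\log(1/\varepsilon)}=\begin{cases}d(\mathcal C)+2&\text{for the median,}\\ d(\mathcal C)&\text{for rich linearizing statistics of dimension }q\le d(\mathcal C)-3.\end{cases}$$

**Separating the hierarchy.** Dwork et al. (2022) exhibit a mean predictor that is $\forall\exists$-OI but not Existential OI. This leaves open whether one notion is harder to learn than the other. Proposition 5 shows that $\forall\exists$-OI for the mean reduces to multicalibration. For the mean of an outcome in $[0,1]$, we obtain the following sample complexities.

| Notion | $k$ binary attributes, $\varepsilon=1/320$ | Thresholds on $d\ge4$ numerical features |
|---|---|---|
| Generative OI | not learnable | not learnable |
| Existential OI | at least $2^{\Omega(k)}$ | $\tilde\Theta(\varepsilon^{-d})$ |
| $\forall\exists$-OI | at most $(\log k)^{O(1)}$ | at most $(\log(d)/\varepsilon)^{O(1)}$ |

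In the first example, $\mathcal X=\{0,1\}^k$ and the groups are the coordinates. Theorem 1 applies to a code of relative distance $1/4$ and size $2^{\Omega(k)}$, while $\mathrm{vc}(\mathcal C)\le\log_2k$. In the second, $\mathcal X=\mathbb N^d$ and the groups are the sets $\{x:x_i\le s\}$. Here $(t/d)^d\le\pi(t)\le(t+1)^d$ and $\mathrm{vc}(\mathcal C)=O(\log d)$.

## 2. Technical Overview

### 2.1. Why One Model Is Expensive

Suppose that different individuals have different outcomes, as happens for a generic noiseless measurement. A model may give individual $x$ the outcome of $x'$, but a group that separates $x$ from $x'$ will notice. To fool one group, the model can shuffle outcomes freely on each side of it. To fool all groups at once, it can only move outcomes between individuals that few groups separate. In a well-separated population, almost no outcome can move. The predictor must then be right about almost every individual, including those it has never seen.

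### 2.2. Matching the Lower Bound

We first divide $\mathcal X$ into about $\varepsilon^{-d}$ cells, so that every group is nearly a union of cells. Estimating the statistic separately in each cell takes $\varepsilon^{-2}$ samples per cell. This is optimal for the median.

To reach $\varepsilon^{-d}$, we can afford only polylogarithmically many samples per cell, so the estimates are far too coarse. We therefore merge nearby cells with similar estimates, estimate again, and repeat. All individuals in a final merged set receive the same prediction. The model, which appears only in the analysis, moves outcomes within this set until every individual has exactly the predicted statistic. Much mass moves over short distances, and little mass moves over long ones.

There are two obstacles. First, two sharply concentrated distributions with close means cannot be given the same mean by exchanging a small fraction of their mass. Each merge therefore includes a few *donors*, whose statistics are spread out and whose outcomes absorb the differences.

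Second, a small error in a statistic can be costly to repair in total variation. We need an estimate that becomes exact after deleting a little of Nature's mass, and the deletion must be small at every scale of the merging process. We obtain one from Helly's theorem.

### 2.3. Related Works and Discussion

Hu et al. (2022) study the sample complexity of OI for binary outcomes when distinguishers do not see the prediction. For polynomially many groups, multicalibration of the mean has sample complexity $\tilde\Theta(\varepsilon^{-3})$ (Collina et al., 2026), even for deterministic predictors (Noarov and Roth, 2026). Moments and other properties are treated by Jung et al. (2021), Gopalan et al. (2024) and Lu et al. (2026). Dwork et al. (2023) learn full models over finite outcome spaces, and Farina and Perdomo (2026) generate outcomes that fool structured families, such as low-degree moment tests. We know of no earlier lower bound specific to Existential OI, and no earlier learner for it against arbitrary tests of a continuous outcome.

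Several of our tools are classical. The reweighting in Section 6.2 adapts the construction of low-crossing spanning trees by Chazelle and Welzl (1989). Partitions by the Venn diagram of a few sets appear in regularity lemmas for bounded VC dimension (Lovász and Szegedy, 2010). Moving mass scale by scale is the standard route to empirical transport rates (Dudley, 1969). Our estimator is a multiscale relative of zonoid trimming (Koshevoy and Mosler, 1997) and of the multivariate trimmed mean (Lugosi and Mendelson, 2021). Donors are chosen by the maximum-volume argument behind barycentric spanners (Awerbuch and Kleinberg, 2008).

Our results are information-theoretic: neither the learners nor the tests of the outcome are computationally bounded. For rich linearizing statistics with $d=d(\mathcal C)<q+3$, we only locate the exponent between $d$ and $\min\{d+2,q+3\}$.

## 3. Preliminaries

**Individuals and outcomes.** The set $\mathcal X$ is countable, $\mathcal C$ is nonempty, and $\mathcal Y$ is a standard Borel space. Nature is a distribution $\mathcal D^*$ of pairs $(X,Y^*)$, and $P$ is the law of $X$. A model $\mathcal M:\mathcal X\to\Delta(\mathcal Y)$ generates $\tilde Y\sim\mathcal M(X)$. The median of $F\in\Delta([0,1])$ is the least $v$ with $F([0,v])\ge1/2$.

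**Existential OI.** A model is *consistent* with a predictor $\tilde\rho$ if $\boldsymbol\rho\{\mathcal M(x)\}=\tilde\rho(x)$ for every $x$. For any $c:\mathcal X\to\{0,1\}$, let
$$\mathrm{err}(c)=\mathrm{TV}\Big((c(X),Y^*,\tilde\rho(X)),\ (c(X),\tilde Y,\tilde\rho(X))\Big).$$
The predictor is $(\mathcal A_{\mathcal C},\varepsilon)$-Existential OI exactly when some consistent model has $\mathrm{err}(c)\le\varepsilon$ for all $c\in\mathcal C$. It is $(\mathcal A_{\mathcal C},\varepsilon)$-$\forall\exists$-OI if each $A\in\mathcal A_{\mathcal C}$ has advantage at most $\varepsilon$ against some consistent model. A learner knows $\mathcal C$, receives independent samples from $\mathcal D^*$, and must succeed with probability $2/3$ for every $\mathcal D^*$. As in Dwork et al. (2022), its output is a deterministic function of $x$.

We say that $c$ is *within $\delta$* of $c'$ if $P(c\ne c')\le\delta$. In that case,
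$$\mathrm{err}(c)\le\mathrm{err}(c')+2\delta.\tag{1}$$

**Finitely many groups.** Let $L=\ln(1/\varepsilon)$ and suppose $\mathrm{vc}(\mathcal C)\le V$, with $V\ge1$. Draw $O(VL/\varepsilon)$ individuals and keep one group for each membership pattern on them. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987) and the Sauer–Shelah lemma, this gives a subclass $\mathcal C_0$ with $\log|\mathcal C_0|=O(VL)$. With probability $1-\varepsilon$, every group is within $\varepsilon$ of a member of $\mathcal C_0$. By (1), our learners need only handle $\mathcal C_0$.

## 4. Lower Bounds for Existential OI

### 4.1. Proof of Theorem 1

Let $Z$ be the set of $n$ separated individuals and let $P$ be uniform on $Z$. In both constructions, each $x\in Z$ has a set $I_x$ of outcomes, these sets are disjoint, and $Y^*\in I_X$ always.

**Lemma 4** *If $\mathrm{err}(c)\le\varepsilon$ for all $c\in\mathcal C$, then $\Pr[\tilde Y\notin I_X]\le1/80$.*

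**Proof** Let $A_c$ accept $(x,y)$ when $y\in I_{x'}$ for some $x'\in Z$ with $c(x')=c(x)$. This is a group distinguisher. It always accepts Nature, so it rejects the model with probability at most $\varepsilon$. If $y\notin I_x$, then $A_c$ rejects $(x,y)$ with probability at least $80\varepsilon$ over $c\sim\lambda$. Averaging over $c$ proves the lemma. ■

Each construction hides independent uniform signs $\theta_x\in\{\pm1\}$. We show that an Existential OI predictor yields guesses that are wrong on at most a tenth of $Z$. A successful learner therefore has expected error fraction at most $\frac13+\frac23\cdot\frac1{10}=\frac25$.

**Linearizing statistics.** Let $f:\mathcal Y\to[0,1]$ be the rescaled coordinate given by richness. Choose $2n$ distinct outcomes $y_{x,\pm1}$ with $f(y_{x,-1})\le1/4$ and $f(y_{x,+1})\ge3/4$, and set $I_x=\{y_{x,\theta_x}\}$.

Guess $\theta_x=+1$ when the predicted expectation of $f$ exceeds $1/2$. If the guess is wrong, the prediction is at least $1/4$ away from $f(y_{x,\theta_x})$. A consistent $\mathcal M(x)$ then puts mass at least $1/4$ outside $I_x$. By Lemma 4, at most a twentieth of the guesses are wrong.

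With $m$ samples, each individual is unseen with probability at least $1-m/n$. Its sign is then guessed wrongly with probability $1/2$. Thus $(1-m/n)/2\le2/5$, which proves (a).

**The median.** Let the $I_x$ be disjoint closed intervals of positive length, and put $\zeta=20\varepsilon\le1/4$. Nature's outcome law $F_x$ has constant density on each half of $I_x$, with mass $1/2+\theta_x\zeta$ on the left half.

Call $x$ *misplaced* if $\tilde\rho(x)\notin I_x$. A consistent model then has $\mathcal M(x)(I_x)\le1/2$, so by Lemma 4 at most $n/40$ individuals are misplaced. Those that are not misplaced have pairwise distinct predictions. Hence all but $n/20$ individuals have a prediction that nobody else in $Z$ shares. Let $U$ be the set of these individuals. The prediction identifies each of them, so
$$\frac1n\sum_{x\in U}\mathrm{TV}(F_x,\mathcal M(x))\le\varepsilon.$$

Since $F_x$ has no atoms and $\mathcal M(x)$ has median $\tilde\rho(x)$, we also have
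$$\mathrm{TV}(F_x,\mathcal M(x))\ge\big|F_x([0,\tilde\rho(x)])-1/2\big|.$$
Guess $\theta_x=+1$ when $\tilde\rho(x)$ lies left of the midpoint of $I_x$. A wrong guess makes the right-hand side at least $\zeta$. So at most $n\varepsilon/\zeta=n/20$ guesses in $U$ are wrong, and at most $n/10$ in total.

Two Natures that differ in one sign have KL divergence $\frac{2\zeta}{n}\ln\frac{1+2\zeta}{1-2\zeta}\le16\zeta^2/n$. By Pinsker's inequality, any guess of that sign from $m$ samples is wrong with probability at least $\frac12\big(1-\sqrt{8\zeta^2m/n}\big)$. Comparing with $2/5$ gives $m\ge n/(200\zeta^2)$, which proves (b).

For the last claim, let $\lambda$ be uniform on a set of at most $t=\lfloor1/(80\varepsilon)\rfloor$ groups that attains $\pi(t)$. Individuals in different regions are at distance at least $1/t$. ■

**Proof of Corollary 3** If $\mathrm{vc}(\mathcal C)=\infty$, then $\pi(k)=2^k$ for all $k$. Codes of relative distance $1/4$ make $n$ unbounded in Theorem 1 at $\varepsilon=1/320$. Otherwise, apply Theorem 1 with $\varepsilon=1/(80t)$, and Theorem 2 with every $d>d(\mathcal C)$. ■

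### 4.2. Exchanging the Quantifiers

**Proposition 5** *Let $\mathrm{vc}(\mathcal C)\le V$ with $V\ge1$, and let $\varepsilon\le1/2$. For the mean on $[0,1]$, an $(\mathcal A_{\mathcal C},\varepsilon)$-$\forall\exists$-OI predictor can be learned from $(V/\varepsilon)^{O(1)}$ samples, where the exponent is an absolute constant.*

**Proof** Let $\alpha=\varepsilon^2$ and replace each outcome by a bit $B\sim\mathrm{Ber}(Y^*)$. Learn a predictor $p$ of this bit that $\alpha$-fools all tests $g(c(x),B,\lfloor p(x)/\alpha\rfloor)$ with $c\in\mathcal C_0$. There are $|\mathcal C_0|2^{O(1/\alpha)}$ such tests, so the bound of Dwork et al. (2022) quoted in Section 1 gives the stated sample size.

Put $h=\alpha\lfloor p/\alpha\rfloor$ and output $\tilde\mu=(1-\varepsilon)h+\varepsilon/2$. Fix $c\in\mathcal C_0$ and partition $\mathcal X$ into the sets $S$ on which $(c,h)$ is constant. Let $F_S$ be Nature's outcome law on $S$, let $\mu_S$ be its mean, and let $h_S$ be the value of $h$. The guarantee on $p$ gives $\sum_SP(S)|\mu_S-h_S|\le2\alpha$.

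If $|\mu_S-h_S|\le\varepsilon/2$, give every member of $S$ the distribution $(1-\varepsilon)F_S+\varepsilon\delta_y$, where
$$y=\tfrac12+(1-\varepsilon)(h_S-\mu_S)/\varepsilon\in[0,1].$$
Its mean is $\tilde\mu$. The other sets have total mass at most $4\varepsilon$, and on them we use a point mass at $\tilde\mu$. This consistent model has $\mathrm{err}(c)\le5\varepsilon$. Apply (1) and rescale $\varepsilon$. ■

## 5. Learning Existential OI Predictors

From now on, $\pi(t)\le Kt^d$, constants may depend on $K,d,q$, and $\varepsilon$ is sufficiently small. *With high probability* means with probability $1-O(\varepsilon)$. We use only polylogarithmically many such events and assume that they all occur. It suffices to achieve error $\tilde O(\varepsilon)$, because we can then shrink $\varepsilon$ by a polylogarithmic factor.

### 5.1. Dividing the Population

**Lemma 6** *For every distribution $\lambda$ on $\mathcal C_0$ and every $\delta\in(0,1]$, there are $O(L/\delta)$ groups whose Venn regions all have $\mathrm{dist}_\lambda$-diameter at most $\delta$. There are $O((L/\delta)^d)$ such regions.*

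**Proof** Individuals have at most $\pi(|\mathcal C_0|)=e^{O(L)}$ membership patterns on $\mathcal C_0$. A sample of $t$ groups from $\lambda$ fails to separate two patterns at distance more than $\delta$ with probability at most $e^{-\delta t}$. Take a union bound over pairs. ■

**Lemma 7 (Cells)** *From $\tilde O(1/\varepsilon)$ samples, one can partition $\mathcal X$ into $\tilde O(\varepsilon^{-d})$ cells so that, with high probability, every $c\in\mathcal C_0$*

*(i) is within $4\varepsilon$ of a union of cells, and*

*(ii) is nonconstant on only $\tilde O(\varepsilon^{1-d})$ cells.*

**Proof** Start with $R=\mathcal C_0$. Apply Lemma 6 with $\lambda$ uniform on $R$ and $\delta=\varepsilon$. Fix a point in each region, and let $z(x)$ be the point in the region of $x$. For every $x$, at most an $\varepsilon$ fraction of $R$ has $c(x)\ne c(z(x))$.

So on a fresh sample of size $O(L/\varepsilon)$, at least half of the groups in $R$ disagree with $c\circ z$ on at most a $2\varepsilon$ fraction. By a Chernoff bound, with high probability each of these groups is within $4\varepsilon$ of $c\circ z$. Remove them from $R$ and repeat.

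After $O(L)$ rounds, $R$ is empty, and at most $t$ groups have been used, for some $t=\Theta(L^2/\varepsilon)$. Their Venn diagram satisfies (i), as does every refinement of it. While some group splits more than $K(2t)^d/t$ regions, add it to the diagram. This happens fewer than $t$ times, since $\pi(2t)\le K(2t)^d$. The final regions are the cells. ■

### 5.2. Estimates That Become Exact after Trimming

Consider a finite rooted tree whose nodes are subsets of $\mathcal X$, in which the children of each internal node partition it. Each node $u$ has a *capacity* $e_u>0$. In this subsection, measures are finite measures on $(\text{root})\times\mathcal Y$. For a nonzero measure $G$, let $\bar G$ be its outcome marginal, normalized to mass one. A *halfspace event* is a set $\{y:\langle\xi,r(y)\rangle>s\}$.

**Definition 8** *A measure $G$ is a $t$-trim of $F$ if $0\le G\le F$ and $(F-G)(u\times\mathcal Y)\le te_u$ for every node $u$. Measures $F$ and $\hat F$ are $t$-close if $|F(u\times S)-\hat F(u\times S)|\le te_u$ for every node $u$ and every halfspace event $S$.*

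**Lemma 9** *Given $F$, a bounded measurable $f:\mathcal Y\to\mathbb R$ and $t>0$, there is a $t$-trim $G$ of $F$ with the following property. If a measure $F'$ and a number $s$ satisfy*
$$F(u\times\{f>s\})\le F'(u\times\{f>s\})+te_u\quad\text{for all nodes }u,$$
*then $G(f>s)\le F'(f>s)$.*

**Proof** Given a measure $H$, let $\mathrm{top}_e(H)\le H$ be the part of mass $e$ on which $f$ is largest. Ties are split proportionally, and we take all of $H$ if its mass is less than $e$. Then $\mathrm{top}_e(H)(f>s)=\min\{e,H(f>s)\}$ for all $s$.

For a leaf $u$, let $H_u=\mathrm{top}_{te_u}(F|_{u\times\mathcal Y})$. For an internal node, let $H_u=\mathrm{top}_{te_u}(\sum_{u'}H_{u'})$, summing over its children. Then $G=F-H_{\mathrm{root}}$ is a $t$-trim.

We claim that $H_u(f>s)\ge(F-F')(u\times\{f>s\})$ for every $u$. The left side is a minimum of two terms. The first, $te_u$, is large enough by assumption. The second is large enough trivially at a leaf, and by induction elsewhere. The claim at the root is the lemma. ■

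**Lemma 10 (Trimmed estimate)** *Let $\hat F$ be finitely supported, with mass greater than $(q+3)te_{\mathrm{root}}$. There is a point $\hat v\in\mathbb R^q$ such that every $F$ that is $t$-close to $\hat F$ has a $(q+2)t$-trim $G$ with $\boldsymbol\rho\{\bar G\}=\hat v$.*

**Proof** For $\xi\in\mathbb R^q$, let $\hat G_\xi$ be the $t$-trim of $\hat F$ that Lemma 9 gives for the function $\langle\xi,r\rangle$. Let $h(\xi)$ be the maximum of $\langle\xi,\boldsymbol\rho\{\bar Q\}\rangle$ over all $(q+1)t$-trims $Q$ of $\hat F$ with $Q\le\hat G_\xi$.

For any $q+1$ directions, the pointwise minimum $Q$ of the corresponding measures $\hat G_\xi$ is a $(q+1)t$-trim of $\hat F$. Hence $v=\boldsymbol\rho\{\bar Q\}$ satisfies $\langle\xi,v\rangle\le h(\xi)$ in all these directions. It also lies in the compact convex hull of the values of $r$ on the support of $\hat F$. By Helly's theorem, some $\hat v$ satisfies $\langle\xi,\hat v\rangle\le h(\xi)$ for every $\xi$.

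Now let $F$ be $t$-close to $\hat F$. Fix $\xi$, put $f=\langle\xi,r-\hat v\rangle$, and let $Q$ attain $h(\xi)$. Then $\int f\,dQ\ge0$. Since $Q\le\hat G_\xi$, Lemma 9 gives $Q(f>s)\le F(f>s)$ for all $s$.

Also, $F$ is $(q+2)t$-close to $Q$. Applying Lemma 9 to $F$ and $-f$ gives a $(q+2)t$-trim $G$ of $F$ with $G(-f>s)\le Q(-f>s)$ for all $s$. Restore to $G$ all the mass that was removed from $\{f\ge0\}$. The result is still a $(q+2)t$-trim. Integrating the two tail inequalities over $s\ge0$ gives
$$\int f\,dG\ge\int f\,dQ\ge0.$$

Consider the set of vectors $\int(r-\hat v)\,dG$, where $G$ ranges over the $(q+2)t$-trims of $F$. This set is convex. It is compact because the densities $dG/dF$ form a weak-$*$ compact subset of $L^\infty(F)$. We have shown that no $\xi$ strictly separates it from $0$, so it contains $0$. The corresponding trim is nonzero by the assumption on the mass of $\hat F$. ■

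### 5.3. Proof of Theorem 2(a)

Take the $n=\tilde O(\varepsilon^{-d})$ cells of Lemma 7 and draw $m=\lceil nL/\varepsilon^2\rceil$ fresh samples. Let $F_a$ be Nature's outcome law on cell $a$, and let $m_a$ be the number of samples in $a$.

Halfspace events have VC dimension at most $q+1$. So with high probability, each empirical outcome law is within $\eta_a=\Theta(\sqrt{L/m_a})$ of $F_a$ on all halfspace events, or on all half-lines in the case of the median. Also with high probability, $m_a\ge mP(a)/2$ whenever $mP(a)$ exceeds a suitable multiple of $L$.

When $\eta_a$ is below a small constant, we choose a prediction for the cell and a consistent distribution $M_a$ as follows.

- For a linearizing statistic, apply Lemma 10 to the conditional laws, with a one-node tree, capacity $\eta_a$ and $t=1$. Predict $\hat v$ and take $M_a=\bar G$.
- For the median, predict the empirical median $\hat v$ and take $M_a=(1-2\eta_a)F_a+2\eta_a\delta_{\hat v}$. Each open side of $\hat v$ has mass at most $(1-2\eta_a)(1/2+\eta_a)<1/2$, so the median of $M_a$ is $\hat v$.

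In all other cells, use an arbitrary point mass and predict its statistic. In every case, $\mathrm{TV}(M_a,F_a)=O(\sqrt{L/(mP(a))})$. The model that equals $M_a$ on each cell $a$ is consistent. On any union of cells, its error is at most
$$\sum_aO\big(\sqrt{LP(a)/m}\big)=O\big(\sqrt{nL/m}\big)=O(\varepsilon).$$
Lemma 7(i) and (1) finish the proof. ■

## 6. Linearizing Statistics Attain the Lower Bound

We now prove Theorem 2(b). By increasing $d$ if necessary, we assume $d\ge q+3$.

### 6.1. From Cells to Blocks

We first combine the cells that are too small to estimate. We use the following theorem of Chazelle and Welzl (1989): if $\pi(t)=O(t^d)$ with $d>1$, then any $n$ points can be ordered so that each group changes value $O(n^{1-1/d}\log n)$ times along the order.

**Lemma 11 (Blocks)** *From $\tilde O(\varepsilon^{-d})$ samples, one can partition $\mathcal X$ into blocks $a$, with centers $z_a\in\mathcal X$ and mass estimates $\hat P(a)\ge\varepsilon^d$, so that the following hold with high probability.*

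*(i) $\hat P(a)/2\le P(a)\le2\hat P(a)$ for every block.*

*(ii) Every $c\in\mathcal C_0$ is within $\tilde O(\varepsilon)$ of a function $\bar c$ that is constant on blocks and equals $c(z_a)$ on each block with $\hat P(a)\le\varepsilon$.*

**Proof** Take the cells of Lemma 7 and draw $O(L\varepsilon^{-d})$ fresh individuals. With high probability, every cell of mass at least $\varepsilon^d$ is hit. The center of a cell is the first sample that falls in it, or an arbitrary member if there is none.

Call a cell *large* if its mass exceeds $2\varepsilon$. Let $c^{\mathrm{maj}}$ take the majority value of $c$ under $P$ on each cell, so that it is within $4\varepsilon$ of $c$. Let $c^\circ$ equal $c^{\mathrm{maj}}$ on large cells, and the value of $c$ at the center on all other cells. We bound the mass on which $c^\circ\ne c^{\mathrm{maj}}$.

- Cells that were not hit contribute at most $\tilde O(\varepsilon^{1-d})\cdot\varepsilon^d$, by Lemma 7(ii).
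- Condition on the cell in which each sample falls. The centers of the cells that were hit are then independent draws from these cells. Their contribution is a sum of independent terms in $[0,2\varepsilon]$, with total mean at most $4\varepsilon$. With high probability, it is $O(L\varepsilon)$ for all $c\in\mathcal C_0$.

Thus $c^\circ$ is within $\tilde O(\varepsilon)$ of $c$.

Order the cells so that each group changes value $\tilde O(\varepsilon^{1-d})$ times along their centers. Let $\hat P$ be the empirical law of another $O(L\varepsilon^{-d})$ individuals. With high probability, every run $I$ of consecutive cells satisfies (i) if $\hat P(I)\ge\varepsilon^d$, and has $P(I)\le2\varepsilon^d$ otherwise.

Scan the cells in order, closing a block as soon as its empirical mass reaches $\varepsilon^d$. Call the closing cell the *anchor* of the block, and append any leftover run to the last block. In each block, the cells other than the anchor have total mass at most $4\varepsilon^d$.

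Let $z_a$ be the center of the anchor of $a$, and let $\bar c$ take the value of $c^\circ$ on the anchor throughout $a$. If $\hat P(a)\le\varepsilon$, the anchor is not large, so $\bar c=c(z_a)$ on $a$. Finally, $\bar c$ differs from $c^\circ$ only outside anchors, and only in blocks that have a large anchor or contain a change of value. There are $\tilde O(\varepsilon^{1-d})$ such blocks, so the difference has mass $\tilde O(\varepsilon)$. ■

### 6.2. The Learning Algorithm

Call a block *light* if $\hat P(a)\le\varepsilon$, and *heavy* otherwise. Its *weight* is the largest number $2^i\varepsilon^d\le\hat P(a)$ with $i$ an integer. Light blocks of equal weight form a *class*, and there are $O(L)$ classes.

We build a forest on each class, with its blocks at level $0$. Each heavy block is a one-node tree at level $0$. Every node $u$ has a center $z_u$, and all nodes at one level of one class have the same weight.

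**Parameters.** Let $m=\lceil L^A\varepsilon^{-d}\rceil$, for a constant $A$ fixed below. For nodes of weight $w$, define
$$b=\lceil\sqrt{mw}\,\rceil,\qquad\kappa=q+1+b(32qb)^q,\qquad\Delta=(\kappa w)^{1/d},\qquad e=\gamma\sqrt{w/m}.$$
Here $e$ is the capacity of such a node, and $\gamma$ is a sufficiently large multiple of $\sqrt L$. Since $\kappa=O(b^{q+1})$, $w\le b^2/m$ and $d\ge q+3$,
$$\Delta/b=O\big(b^{(q+3)/d-1}\,m^{-1/d}\big)=O(\varepsilon).\tag{2}$$

A node at the next level has $b+q+1$ children and weight $w'=(b+q+1)w$. Hence every node of weight $w$ has mass in $[w/2,4w]$, and a level has at most $2/w$ nodes. Because $mw'\ge(mw)^{3/2}$ and $w\le2$, no level exceeds $J=\lceil\log_{3/2}(2(d+1)L)\rceil$. Put
$$t_j=(2q+5)^{J+1-j}\quad(0\le j\le J+1),\qquad\tau=4\gamma t_0/b.$$
Then $t_0=L^{O(1)}$, with an exponent that does not depend on $A$. Since $b\ge L^{A/2}$, we can fix $A$ so that every node $u$ satisfies
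$$\frac{t_0e_u}{P(u)}\le\tau,\qquad\frac{8(q+1)}b\le\tau<\frac1{q+4},\qquad b^{1/d}\ge L^2.\tag{3}$$

**Estimates.** Once a level $j$ has been formed, draw $m$ fresh samples, with empirical measure $\hat{\mathcal D}$. The heavy blocks share one further batch.

With high probability, $\hat{\mathcal D}$ and $\mathcal D^*$ are $1$-close on the subtree of every node of this level. Indeed, the number of samples in a node of weight $w$ is within $O(\sqrt{Lmw})$ of its mean. Given that number, the VC inequality bounds the conditional error on halfspace events by $O(\sqrt{L/(mw)})$. A union bound covers all $O(\varepsilon^{-d})$ nodes.

For each node $u$ of level $j$, let $\hat v_u$ be the estimate of Lemma 10 for the subtree of $u$, with $t=t_{j+1}+1$. The mass assumption of that lemma holds by (3). By a *trim at $u$* we mean a trim of $\mathcal D^*|_{u\times\mathcal Y}$ with respect to this subtree. A $t_{j+1}$-trim at $u$ is $t$-close to $\hat{\mathcal D}|_{u\times\mathcal Y}$, and $t_{j+1}+(q+2)t\le t_j$. Therefore
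$$\text{every }t_{j+1}\text{-trim at }u\text{ dominates a }t_j\text{-trim }G\text{ at }u\text{ with }\boldsymbol\rho\{\bar G\}=\hat v_u.\tag{4}$$

**Choosing the children.** The next lemma selects the nodes to merge from their estimates.

**Lemma 12** *Among any $\kappa$ nodes, there are $q+1$ nodes $l$, called donors, and $b$ other nodes $i$, called core nodes, such that*
$$\hat v_i=\sum_l\beta_{il}\hat v_l,\qquad\sum_l\beta_{il}=1,\qquad|\beta_{il}-\beta_{i'l}|\le\frac1{16b}$$
*for some real coefficients $\beta_{il}$, all core nodes $i,i'$ and all donors $l$.*

**Proof** Choose a simplex with vertices among the estimates that has maximum volume within their affine hull. By Cramer's rule, all estimates have barycentric coordinates in $[-1,1]$. The vertices are donors. If there are fewer than $q+1$ of them, add arbitrary nodes with coefficient zero.

Divide $[-1,1]^q$ into $(32qb)^q$ boxes of side $1/(16qb)$. Some $b$ of the remaining nodes have their first $q$ coordinates in one box. Their last coordinates then differ by at most $1/(16b)$. ■

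For a node $u$ and a point $z$, let $\mathrm{cr}_c(u,z)$ be the fraction of blocks $a\subseteq u$ with $c(z_a)\ne c(z)$. Let $\mathrm{cr}_\lambda$ be its average over $c\sim\lambda$. For a given level, put
$$\sigma_{\mathrm{in}}=\max_{c\in\mathcal C_0}\ w\sum_u\mathrm{cr}_c(u,z_u),$$
where the sum is over the nodes of that level. The learner can compute all these quantities.

> **Existential OI Learning Algorithm**
>
> **Iterate.** For each class, and for each of its nonempty levels in turn, compute the estimates $\hat v_u$ and set $\lambda$ to be uniform on $\mathcal C_0$. While the number $N$ of unmerged nodes in the level is at least $2\kappa$:
>
> 1. Find a point $z$ and $\kappa$ unmerged nodes with $\mathrm{cr}_\lambda(u,z)\le2\sigma_{\mathrm{in}}/(wN)+O(L(\kappa/N)^{1/d})$.
> 2. Apply Lemma 12 to them. Merge the core nodes and the donors into a node of the next level, with center $z$.
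> 3. Multiply each $\lambda(c)$ by $1+\ell(c)$ and renormalize, where
> $$\ell(c)=\frac1{2b}\sum_{u\text{ core}}\mathrm{cr}_c(u,z)+\frac1{2(q+1)}\sum_{u\text{ donor}}\mathrm{cr}_c(u,z).$$
>
> Nodes that remain unmerged are roots.
>
> **Output.** Predict $\tilde\rho(x)=\hat v_R$, where $R$ is the root that contains $x$.

Step 1 is always possible. By Markov's inequality, at least $N/2$ unmerged nodes have $\mathrm{cr}_\lambda(u,z_u)\le2\sigma_{\mathrm{in}}/(wN)$. Lemma 6 divides $\mathcal X$ into at most $N/(2\kappa)$ regions of diameter $O(L(\kappa/N)^{1/d})$; if this bound exceeds $1$, one region suffices. Some region contains the centers of $\kappa$ of these nodes, and $z$ can be any point in it.

There are $O(LJ)$ levels in all, so the algorithm uses $\tilde O(\varepsilon^{-d})$ samples. For each level, let $\sigma_{\mathrm{out}}=wb\cdot\max_{c\in\mathcal C_0}\sum\ell(c)$, where the sum is over the merges of nodes of that level.

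**Lemma 13** *At every level, $\sigma_{\mathrm{in}}\le\Delta$ and $\sigma_{\mathrm{out}}=O(L\Delta)$.*

**Proof** Since $\ell(c)\in[0,1]$, tracking the total unnormalized weight gives
$$2^{\sum\ell(c)}\le\prod(1+\ell(c))\le|\mathcal C_0|\exp\Big(\sum\mathbf E_{c'\sim\lambda}[\ell(c')]\Big).$$
Each expectation is at most the bound in Step 1. There are at most $2/(wb)$ merges, and the $i$th merge from the end has $N\ge ib$. Hence $\sum1/N=O(L/b)$ and $\sum N^{-1/d}=O(w^{1/d}/(wb))$. It follows that
$$\sigma_{\mathrm{out}}=O\big(L(wb+\sigma_{\mathrm{in}}+\Delta)\big).$$
If there is no merge, then $\sigma_{\mathrm{out}}=0$. Otherwise $\kappa w\le1$, so $wb\le\kappa w\le\Delta$. Thus the first claim implies the second.

We prove the first claim by induction. At level $0$, $\sigma_{\mathrm{in}}=0$. Siblings contain equally many blocks and $b\ge q+1$, so the next level has $\sigma'_{\mathrm{in}}\le2\sigma_{\mathrm{out}}=O(L\Delta)$. By (3), it also has $\Delta'\ge b^{1/d}\Delta\ge L^2\Delta$. ■

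### 6.3. Constructing the Model

The model gives one distribution $M_a$ to all members of a block $a$. For a node $u$, let $M_u=\sum_{a\subseteq u}P(a)M_a/P(u)$, and let $F_u$ be Nature's outcome law on $u$. A *core descendant* of $u$ is $u$ itself, or a node reached from $u$ through core children only. Within a tree, write $\tau_j$ for the value of $\tau$ at level $j$. It decreases with $j$.

**Lemma 14** *Let $u$ have level $j$ and let $G$ be a $t_j$-trim at $u$. There are distributions $M_a$, for the blocks $a\subseteq u$, such that*

*(i) $\boldsymbol\rho\{M_a\}=\boldsymbol\rho\{\bar G\}$ for every $a$;*

*(ii) $M_u=\bar G$;*

*(iii) $\mathrm{TV}(M_{u'},F_{u'})\le(1+2(j-j'))\,\tau_{j'}$ for every core descendant $u'$ of level $j'$.*

**Proof** By (3), $\mathrm{TV}(\bar G,F_u)\le\tau_j$. So (ii) implies (iii) for $u'=u$. For $j=0$, take $M_u=\bar G$.

For $j>0$, let $b$ and $\tau$ be the parameters of level $j-1$. For each child $i$, put $p_i=P(i)/P(u)$. Then $1/(16b)\le p_i\le8/b$. By (3), the sum $p$ of the $p_i$ over core children is at least $1-\tau$.

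The restriction of $G$ to a child $i$ is a $t_j$-trim at $i$. By (4), it dominates a $t_{j-1}$-trim $G_i$ with $\boldsymbol\rho\{\bar G_i\}=\hat v_i$. The mass of $G_i$ is at least $(1-\tau)P(i)$, and the mass of $G$ is at most $P(u)$. Therefore
$$\bar G=(1-\tau)\sum_{\text{children }i}p_i\bar G_i+\tau H\tag{5}$$
for some probability distribution $H$.

Apply the induction hypothesis to $G_i$ for each core child $i$, and call the resulting distributions $M'_a$. For each donor $l$, let $\bar\beta_l=\sum_{i\text{ core}}p_i\beta_{il}/p$. For a block $a$ inside the core child $i$, define
$$M_a=(1-\tau)\Big[pM'_a+\sum_{l\text{ donor}}\big(p_l+p(\bar\beta_l-\beta_{il})\big)\bar G_l\Big]+\tau H.$$
For a block inside a donor, set $M_a=\bar G$.

The coefficients in the bracket are nonnegative, because $|\bar\beta_l-\beta_{il}|\le1/(16b)\le p_l$. They sum to one, because $\sum_l\bar\beta_l=\sum_l\beta_{il}=1$. So $M_a$ is a distribution. By linearity, the statistic of the bracket is
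$$p\hat v_i+\sum_lp_l\hat v_l+p\sum_l\bar\beta_l\hat v_l-p\hat v_i=\sum_{\text{children }i'}p_{i'}\hat v_{i'}.$$
Together with (5), this gives (i).

Now average $M_a$ over all blocks in core children, weighting by $P$. The terms $\bar\beta_l-\beta_{il}$ cancel, and the terms $pM'_a$ average to $\sum_{i\text{ core}}p_i\bar G_i$. By (5), the average is $\bar G$. Blocks in donors also carry $\bar G$, so (ii) holds.

Finally, for a block in a core child, $M_a$ contains $M'_a$ with weight $(1-\tau)p\ge1-2\tau$. This step therefore moves each $M_{u'}$ inside a core child by at most $2\tau\le2\tau_{j'}$ in total variation. This gives (iii). ■

For each root $R$, Nature itself is a trim at $R$, so (4) gives a trim with statistic $\hat v_R$. Applying Lemma 14 to these trims defines a model that is consistent with $\tilde\rho$.

### 6.4. Proof of Theorem 2(b)

Define the signed measures $E_u=P(u)(M_u-F_u)$, and let $\|\cdot\|$ be the total variation norm. Call a node *plain* if it is a core descendant of a root. By Lemma 14(iii), a plain node of weight $w$ satisfies
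$$\|E_u\|=\tilde O(w/b).\tag{6}$$

Fix $c\in\mathcal C_0$ and take $\bar c$ from Lemma 11. The prediction is a function of the root, so
$$\mathrm{err}(\bar c)\le\sum_{\varphi\in\{\bar c,\,1-\bar c\}}\ \sum_{\text{roots }R}\Big\|\sum_{a\subseteq R}\varphi(a)E_a\Big\|.$$

There are at most $2/\varepsilon$ heavy blocks, and by (6) each contributes $\tilde O(\sqrt{P(a)/m})$. By the Cauchy–Schwarz inequality, their total is $\tilde O(1/\sqrt{\varepsilon m})=\tilde O(\varepsilon)$.

On light blocks, $\varphi(a)=\psi(z_a)$, where $\psi$ is $c$ or $1-c$. Write $z_u^+$ for the center of the parent of $u$. Within the tree of a root $R$,
$$\sum_{a\subseteq R}\psi(z_a)E_a=\psi(z_R)E_R+\sum_{\substack{u\ne R\\\text{plain}}}\big(\psi(z_u)-\psi(z_u^+)\big)E_u+\sum_{\substack{u\text{ a donor of}\\\text{a plain node}}}\ \sum_{a\subseteq u}\big(\psi(z_a)-\psi(z_u^+)\big)E_a.$$
This holds because the coefficient of each $E_a$ on the right telescopes along the plain ancestors of $a$. We bound the three kinds of terms for the nodes of one level of one class.

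- **Roots.** There are at most $\min\{2\kappa,2/w\}$ of them. By (6), they contribute $\tilde O(\min\{\kappa w,1\}/b)=\tilde O(\Delta/b)$.
- **Other plain nodes.** We have $|\psi(z_u)-\psi(z_u^+)|\le\mathrm{cr}_c(u,z_u)+\mathrm{cr}_c(u,z_u^+)$. These quantities sum to at most $(\sigma_{\mathrm{in}}+2\sigma_{\mathrm{out}})/w$. By (6) and Lemma 13, the contribution is $\tilde O(\Delta/b)$.
- **Donors.** If $u$ has $n_u$ blocks, each of them has $\|E_a\|\le2P(a)\le8w/n_u$. So $u$ contributes at most $8w\,\mathrm{cr}_c(u,z_u^+)$. Summing over donors gives at most $16(q+1)\sigma_{\mathrm{out}}/b=\tilde O(\Delta/b)$.

By (2), each of the $O(LJ)$ levels contributes $\tilde O(\varepsilon)$. Hence $\mathrm{err}(\bar c)=\tilde O(\varepsilon)$. By Lemma 11 and (1), the same bound holds for every group in $\mathcal C$. The model does not depend on the group, so $\tilde\rho$ is $(\mathcal A_{\mathcal C},\tilde O(\varepsilon))$-Existential OI. Rescaling $\varepsilon$ completes the proof. ■
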